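\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\CDL}{\mathrm{CDL}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\DL}{\mathrm{DL}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Swap}{\mathrm{Swap}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vs}{\bm{\theta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Post-Processing Smooth Calibration: A Short Proof}
\author{Claude}
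\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor can be close to calibrated and still mislead a decision-maker.
\citet{HWY} showed that adding differentially private noise to a predictor with
distance to calibration $\epsilon$ brings its Expected Calibration Error, its
Calibration Decision Loss, and its decision loss against nearby calibrated
predictors down to $O(\sqrt{\epsilon})$, and that this rate is optimal. We give
a short, self-contained proof of both directions, in the batch and online
settings. The three upper bounds are instances of one inequality, which holds
for every $(\gamma,\delta)$-private mechanism. The lower bounds all come from one
example, in which a calibrated predictor is made uninformative by moving
predictions only upward. Its distance to calibration is then a difference of two
means, which removes the linear programming duality from the original proof.
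\end{abstract}

\section{Introduction}

A weather forecast is calibrated when its numbers can be taken at face value: it
rains on $60\%$ of the days with forecast $60\%$, and likewise for every other
value. One way to measure a failure of calibration is to ask how far the
forecasts must move to become calibrated. This gives the \emph{distance to
calibration} ($\DTC$) of \citet{BGHN}. Another is to ask what can happen to a
user who believes them. This gives the Calibration Decision Loss ($\CDL$) of
\citet{HW}, which is controlled by the Expected Calibration Error ($\ECE$).

Table~\ref{tab:example} shows that the answers can differ in order of magnitude.
Predictor $B$ is calibrated, and predictor $Q$ is obtained from it by raising the
forecast on ten dry days.
\begin{table}[h]
\centering
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{predictor $B$} & \multicolumn{2}{c}{predictor $Q$}\\
Forecast & rainy days & dry days & rainy days & dry days\\
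\hline
$60\%$ & 30 & 20 & 30 & 30\\
$40\%$ & 20 & 30 & 20 & 20
\end{tabular}
\caption{Raising ten of a hundred forecasts erases all information about rain.}
\label{tab:example}
\end{table}
The average change is $2\%$. No calibrated predictor is closer to $Q$, because
$Q$ averages $52\%$ and every calibrated predictor averages $50\%$. Yet $Q$ is
independent of the weather. A user who decides on an umbrella from $B$ is right
$60\%$ of the time, and a user of any post-processing of $Q$ is right $50\%$ of
the time. With forecasts $\frac12\pm x$, the distance is $2x^2$ and the loss is
$x$.

The main result of \citet{HWY}, henceforth HWY, is that this square-root loss is
the exact price of post-processing. Differentially private noise achieves
$O(\sqrt\epsilon)$ from $\DTC\le\epsilon$ in the batch setting (their
Theorem~3.1) and, up to a sampling term, online (their Theorem~4.1). No algorithm
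achieves a better rate (their Theorems~3.5 and~4.4). We prove all four theorems,
with the same or better constants and without relying on any earlier result
about calibration. The proof is simpler in three places.

First, HWY build an intermediate predictor by adding noise to a nearby calibrated
predictor $B$. They then make four estimates, one for decision loss and one for
$\ECE$ on each side of the intermediate predictor, using joint densities and
posteriors for $\ECE$. We make one estimate: the residual of the noisy prediction
is nearly uncorrelated with every bounded test, \emph{even a test that sees $B$}.
Decision loss, $\ECE$, and $\CDL$ are three choices of the test.

Second, HWY find the distance to calibration of their hard instance through an
infinite linear program and its dual. In Table~\ref{tab:example} every change has
the same sign, so comparing means is enough. The predictor is also independent of
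the state, so there is no optimal post-processing to determine.

Third, HWY prove the online lower bound twice, for $\ECE$ and for $\CDL$, by
following the empirical frequency of each output value. In our instance all
rounds have the same chance of rain. A fixed test and a constant action then
witness the two errors, and one calculation gives both bounds.

\subsection{Related Work}

\paragraph*{Post-Processing by Noise.}
We keep from HWY the idea of comparing the mechanism's output on the given
prediction with its output on the calibrated one, which they attribute to
\citet{KV}. Earlier, \citet{KF} obtained calibration from weak calibration by
randomized rounding, and our online upper bound uses the same standard split
into a mean and a martingale. \citet{BN} bounded the $\ECE$ of a predictor
smoothed by Gaussian noise. The closest later work is \citet{GSTT}, who extend
the batch guarantee to uncalibrated benchmarks by outcome-indistinguishability
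techniques. Their bounds are stated for uniform noise and up to constant factors,
whereas the theorem proved here covers every private mechanism with explicit
constants.

\paragraph*{Lower Bounds.}
Examples with a quadratic gap between notions of calibration distance go back to
\citet{BGHN}; see also \citet{QZ}. Our example is of this kind, and its useful
feature is the one-sided coupling. The use of two input sequences with a common
prefix and randomly ordered states is due to HWY. \citet{BHNU} simplify the
analysis of HWY to show that no response function converts smooth calibration
error into swap regret without a square root. That statement is of the same type
as Corollary~\ref{cor:batch}, and we claim no priority over it.
Theorems~\ref{thm:batch-lower} and~\ref{thm:online-lower} call in addition for an
exactly nearest calibrated predictor and for algorithms with memory,
respectively. Our comparisons with \citet{GSTT} and \citet{BHNU} rest on their
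stated results and overviews, not on the details of their proofs.

\paragraph*{Tests and Omniprediction.}
Describing calibration by test functions is standard; see the survey of
\citet{GH}. Letting the test see the benchmark is the route from multicalibration
to omniprediction \citep{omni}. The inequality in Lemma~\ref{lem:proper} is also
known. It underlies loss outcome indistinguishability \citep{lossOI} and the
bound of \citet{KLST} on swap regret by $\ECE$.

\section{Preliminaries}

\paragraph*{Notation.}
The state is $\theta\in\{0,1\}$. A predictor is a $[0,1]$-valued random variable
distributed jointly with $\theta$. A mechanism $\M$ maps each $q\in[0,1]$ to a
random $\M(q)\in[0,1]$, using fresh randomness. It need not have a density. All
sets and functions are Borel measurable. A \emph{test} is a function with values
in $[-1,1]$.

\begin{definition}[Differential Privacy]
For $\gamma,\delta\ge0$, a mechanism $\M$ is $(\gamma,\delta)$-private if
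\[
\Pr[\M(q)\in I]\le e^{\gamma|q-b|}\Pr[\M(b)\in I]+\delta
\qquad\text{for all } q,b\in[0,1] \text{ and } I\subseteq[0,1].
\]
\end{definition}

The bounds are expressed through the two quantities
\[
\alpha=\sup_{q\in[0,1]}\E|\M(q)-q|
\qquad\text{and}\qquad
\omega(d)=1-e^{-\gamma d}+\delta .
\]
The function $\omega$ is continuous, concave, and nondecreasing.

\subsection{Decisions and Scoring Rules}

A scoring rule is a function $S:[0,1]\times\{0,1\}\to[0,1]$. We write
$S(p,x)=(1-x)S(p,0)+xS(p,1)$ for $x\in[0,1]$. The rule is \emph{proper} if
$S(a,p)\le S(p,p)$ for all $a,p\in[0,1]$. Proper rules describe the payoff of a
decision-maker who best responds to the prediction. The umbrella decision gives
the proper rule
\[
S^*(p,\theta)=\theta\,\ind{p>\tfrac12}+(1-\theta)\,\ind{p\le\tfrac12}.
\]

\begin{definition}[Decision Loss]
The decision loss of $P$ against a reference predictor $B$ is
$\DL(P;B)=\sup_{S\text{ proper}}\E[S(B,\theta)-S(P,\theta)]$.
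\end{definition}

\subsection{Calibration Errors}

A predictor $B$ is \emph{calibrated} if $\E[\theta\mid B]=B$. In that case
$\E[g(B)(\theta-B)]=0$ for every test $g$.

\begin{definition}[Errors for Decision-Making]
For a predictor $P$ and a proper rule $S$, let
\begin{align*}
\ECE(P)&=\E\big|\E[\theta\mid P]-P\big|=\max_{\text{tests } w}\E[w(P)(\theta-P)],\\
\Swap_S(P)&=\sup_{\sigma:[0,1]\to[0,1]}\E[S(\sigma(P),\theta)-S(P,\theta)],\\
\CDL(P)&=\sup_{S\text{ proper}}\Swap_S(P).
\end{align*}
\end{definition}
The maximum in the first line is attained by $w(p)=\sign(\E[\theta\mid P=p]-p)$.

\begin{definition}[Distance to Calibration]
Let $\Dist(Q,B)=\E|Q-B|$. Then $\DTC(Q)$ is the infimum of $\Dist(Q,B)$ over all
couplings of $(Q,\theta)$ with a calibrated predictor $B$.
\end{definition}
Every calibrated predictor has mean $\E[\theta]$, so
\begin{equation}\label{eq:mean}
\DTC(Q)\ge\big|\E[Q]-\E[\theta]\big|.
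\end{equation}

\subsection{The Two Post-Processing Models}

\paragraph*{Batch.}
The pairs $(q_t,\theta_t)$, $t=1,\dots,T$, are independent copies of
$(Q,\theta)$. An algorithm receives all of the predictions and none of the states,
and returns $p_1,\dots,p_T$. Errors refer to the joint distribution of an output
and its state.

\paragraph*{Online.}
In round $t$, an adversary who knows all earlier rounds fixes $q_t$ and
$\theta_t$. The algorithm draws $p_t$ knowing $q_1,\dots,q_t$ and its own earlier
outputs, but no states. The adversary must finish with $\DTC(\vq;\vs)\le\epsilon$.
An error of a pair of sequences, such as $\DTC(\vq;\vs)$ or $\ECE(\vp;\vs)$, is
the error of their empirical distribution over the $T$ rounds.

\section{Post-Processing in the Batch Setting}\label{sec:batch}

The algorithm of HWY passes each prediction through the mechanism.
\begin{itemize}
\item \textbf{Input}: a prediction $q$ and a $(\gamma,\delta)$-private mechanism $\M$.
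\item \textbf{Output}: a draw of $\M(q)$.
\end{itemize}

\begin{theorem}[Batch Upper Bound]\label{thm:batch}
Let $\DTC(Q)\le\epsilon$, let $\M$ be $(\gamma,\delta)$-private, and let
$P=\M(Q)$. Then
\[
\ECE(P)\le\alpha+2\omega(\epsilon)
\qquad\text{and}\qquad
\CDL(P)\le2\alpha+4\omega(\epsilon).
\]
Moreover, $\DL(P;B)\le2\alpha+4\omega(\epsilon)$ for every calibrated $B$ with
$\Dist(Q,B)\le\epsilon$.
\end{theorem}

This is Theorem~3.1 of HWY, with the bound on $\ECE$ halved.
Lemma~\ref{lem:test} is the only estimate in the proof, and
Lemma~\ref{lem:proper} says that any regret is bounded by a test.

\begin{lemma}\label{lem:test}
Let $B$ be calibrated with $\Dist(Q,B)\le\epsilon$, and let $P=\M(Q)$ for a
$(\gamma,\delta)$-private $\M$. For every test $w:[0,1]^2\to[-1,1]$,
\[
\E[w(P,B)(\theta-P)]\le\alpha+2\omega(\epsilon).
\]
\end{lemma}

\begin{lemma}\label{lem:proper}
Let $S$ be proper and let $s(p)=S(p,1)-S(p,0)\in[-1,1]$. For all $a,p,\theta$,
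\[
S(a,\theta)-S(p,\theta)\le\big(s(a)-s(p)\big)(\theta-p).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Tests that ignore $B$ give the bound on $\ECE$ by Lemma~\ref{lem:test}. (As
$\omega$ is continuous, it does not matter whether the infimum in $\DTC$ is
attained.) By Lemma~\ref{lem:proper}, the test $\frac12(s(b)-s(p))$ gives the
bound on $\DL$. By the same lemma, the test $\frac12(s(\sigma(p))-s(p))$ shows that
$\CDL\le2\,\ECE$ for every predictor.
\end{proof}

The rate $O(\sqrt\epsilon)$ follows with either of the noise distributions
considered by HWY.

\begin{lemma}\label{lem:noise}
Let $\DTC(Q)\le\epsilon$ with $\epsilon>0$, and let $\beta=2\sqrt\epsilon$. Let
$\M(q)$ have density on $[0,1]$ proportional to $e^{-|p-q|/\beta}$ (truncated
Laplace) or to $e^{-(p-q)^2/(2\beta^2)}$ (truncated Gaussian). Then the bounds of
Theorem~\ref{thm:batch} hold with $4\sqrt\epsilon$ for $\ECE$ and with
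$8\sqrt\epsilon$ for $\CDL$ and $\DL$.
\end{lemma}

All of the lower bounds use the following general form of
Table~\ref{tab:example}.

\begin{lemma}\label{lem:example}
For $m\in(0,\frac12]$ and $r\in(0,1]$, put
\[
\ell=m(1-r),\qquad h=m(1+r),\qquad \lambda=\tfrac{1+r}{2}.
\]
There are predictors $B,Q\in\{\ell,h\}$ of a state with mean $m$ such that $B$ is
calibrated and uniform, $Q$ is independent of the state with $\Pr[Q=h]=\lambda$,
and $\DTC(Q)=\Dist(Q,B)=mr^2$.
\end{lemma}

\begin{theorem}[Batch Lower Bound]\label{thm:batch-lower}
For each $\epsilon\in(0,\frac12]$ there are a predictor $Q$ and a calibrated
predictor $B$ with $\DTC(Q)=\Dist(Q,B)=\epsilon$ such that the output $P$ of every
batch algorithm has
\[
\E[S^*(P,\theta)]=\E[S^*(B,\theta)]-\sqrt{\epsilon/2}.
\]
\end{theorem}

\begin{proof}
Take $m=\frac12$ and $r=\sqrt{2\epsilon}$ in Lemma~\ref{lem:example}. The entire
input is independent of the states, which are fair coins, so $P$ scores $\frac12$.
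The predictor $B$ scores $\frac12+\frac r2$.
\end{proof}

Theorem~3.5 of HWY asserts a loss of $\sqrt\epsilon/2$, which is smaller.

\section{Post-Processing in the Online Setting}\label{sec:online}

Empirical frequencies require output values to repeat, so the online algorithm of
HWY rounds.
\begin{itemize}
\item \textbf{Input}: a prediction $q_t$ and a $(\gamma,\delta)$-private mechanism $\M$.
\item \textbf{Output}: a draw of $\M(q_t)$, rounded down to a multiple of $T^{-1/3}$.
\end{itemize}

\begin{theorem}[Online Upper Bound]\label{thm:online}
Against every adaptive adversary with $\DTC(\vq;\vs)\le\epsilon$,
\[
\tfrac12\,\E[\CDL(\vp;\vs)]\le\E[\ECE(\vp;\vs)]\le\alpha+2\omega(\epsilon)+2T^{-1/3}.
\]
With either noise of Lemma~\ref{lem:noise},
$\E[\ECE(\vp;\vs)]\le4\sqrt\epsilon+2T^{-1/3}$.
\end{theorem}

Theorem~4.1 of HWY has $4\omega(\epsilon)$ in place of
$2\omega(\epsilon)$.\footnote{Their Corollary~4.2 passes from $\ECE$ to $\CDL$ but
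leaves the term $2T^{-1/3}$ undoubled. The factor in $\CDL\le2\,\ECE$ cannot be
dropped (take $P=\frac12$, $\theta=1$, and the rule $S^*$), so for $\CDL$ we claim
only $4T^{-1/3}$ in that term.} The rounded mechanism is itself private, so
Theorem~\ref{thm:batch} applies to whatever sequence the adversary produces. The
remaining error is a martingale.

\begin{theorem}[Online Lower Bound]\label{thm:online-lower}
Fix $\epsilon\in(0,\frac14)$, let $T$ be sufficiently large, and let $\Err$ be
$\ECE$ or $\Swap_{S^*}$. For every online algorithm there are inputs $(\vq;\vs)$
and $(\vq';\vs')$, each with $\DTC$ exactly $\epsilon$, whose outputs satisfy
\[
\max\big\{\E[\Err(\vp;\vs)],\ \E[\Err(\vp';\vs')]\big\}
\ge\tfrac18\sqrt\epsilon+\tfrac12\epsilon .
\]
Since $\CDL\ge\Swap_{S^*}$, the bound also holds for $\CDL$.
\end{theorem}

This is Theorem~4.4 of HWY together with its version for a single decision-maker,
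their Corollary~4.5. The chance of rain is $m$ throughout one input and $1-m$
throughout the other. The predictions agree for more than half of the rounds, and
no output in those rounds suits both inputs. The same argument gives the lower
bound in their Corollary~3.6.

\begin{corollary}\label{cor:batch}
Let $\epsilon\in(0,\frac14)$ and let $\Err$ be $\ECE$ or $\CDL$. For every
mechanism $f$ there is a predictor $Q$ with $\DTC(Q)=\epsilon$ and
$\Err(f(Q))\ge\frac18\sqrt\epsilon+\frac12\epsilon$.
\end{corollary}

\section{Discussion}

The proof uses little about the noise. Privacy enters only through inequality
\eqref{eq:stable} below, which says that the mean of a test changes slowly with
the input.

Lemma~\ref{lem:proper} also explains why decision loss needs no analysis of its
own. For any predictor $P$ and any calibrated $B$, it gives
\[
\E[S(B,\theta)-S(P,\theta)]
\le\E[s(B)(B-P)]-\E[s(P)(\theta-P)]
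\le\Dist(P,B)+\ECE(P).
\]
Thus $P=\M(Q)$ loses at most $2\alpha+2\omega(\DTC(Q))+\Dist(Q,B)$ to any
calibrated $B$, however distant. This is the analogue, for private mechanisms, of
the refinement that \citet{GSTT} prove for uniform noise and calibrated
benchmarks.

\begin{thebibliography}{99}

\bibitem[Bairaktari et~al.(2026)]{BHNU}
K.~Bairaktari, L.~Hu, H.~L. Nguyen, and J.~Ullman.
Testable and actionable calibration for full swap regret. arXiv:2605.17749, 2026.

\bibitem[B{\l}asiok et~al.(2023)]{BGHN}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran.
A unifying theory of distance from calibration. In \emph{STOC}, 2023.

\bibitem[B{\l}asiok and Nakkiran(2024)]{BN}
J.~B{\l}asiok and P.~Nakkiran.
Smooth ECE: Principled reliability diagrams via kernel smoothing. In \emph{ICLR}, 2024.

\bibitem[Gopalan and Hu(2025)]{GH}
P.~Gopalan and L.~Hu.
Calibration through the lens of indistinguishability. arXiv:2509.02279, 2025.

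\bibitem[Gopalan et~al.(2023)]{lossOI}
P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder.
Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.

\bibitem[Gopalan et~al.(2022)]{omni}
P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder.
Omnipredictors. In \emph{ITCS}, 2022.

\bibitem[Gopalan et~al.(2026)]{GSTT}
P.~Gopalan, K.~Stavropoulos, K.~Talwar, and P.~Tankala.
The importance of being smoothly calibrated. In \emph{FORC}, 2026. arXiv:2603.16015.

\bibitem[Hartline, Wu, and Yang(2025)]{HWY}
J.~Hartline, Y.~Wu, and Y.~Yang.
Smooth calibration and decision making. In \emph{FORC}, 2025.
Theorem numbers refer to arXiv:2504.15582.

\bibitem[Hu and Wu(2024)]{HW}
L.~Hu and Y.~Wu.
Predict to minimize swap regret for all payoff-bounded tasks. In \emph{FOCS}, 2024.

\bibitem[Kakade and Foster(2008)]{KF}
S.~M. Kakade and D.~P. Foster.
Deterministic calibration and Nash equilibrium.
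\emph{Journal of Computer and System Sciences}, 74(1):115--130, 2008.

\bibitem[Kalai and Vempala(2005)]{KV}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Kleinberg et~al.(2023)]{KLST}
R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng.
U-calibration: Forecasting for an unknown agent. In \emph{COLT}, 2023.

\bibitem[McSherry and Talwar(2007)]{MT}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Qiao and Zheng(2024)]{QZ}
M.~Qiao and L.~Zheng.
On the distance from calibration in sequential prediction. In \emph{COLT}, 2024.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:batch}}

\subsection{Proof of Lemma~\ref{lem:test}}

\begin{proof}
For every set $I$, privacy gives
\[
\Pr[\M(b)\in I]\ge e^{-\gamma|q-b|}\Pr[\M(q)\in I]-\delta
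\ge\Pr[\M(q)\in I]-\omega(|q-b|).
\]
For a test $\varphi$, take $I=\{\varphi>u\}$ and integrate over $u\in[-1,1]$ to get
\begin{equation}\label{eq:stable}
\E[\varphi(\M(q))]\le\E[\varphi(\M(b))]+2\omega(|q-b|).
\end{equation}
Now fix the values $q,b,\theta$, and put $g(b)=\E[w(\M(b),b)]$. Apply
\eqref{eq:stable} to $\varphi(p)=w(p,b)(\theta-p)$, and on the right write
$\theta-p=(\theta-b)+(b-p)$. This gives
\[
\E_{p\sim\M(q)}[w(p,b)(\theta-p)]\le g(b)(\theta-b)+\alpha+2\omega(|q-b|).
\]
Average over $(Q,B,\theta)$. The first term on the right has mean zero because $B$
is calibrated. The last has mean at most $2\omega(\epsilon)$ by Jensen's
inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:proper}}

\begin{proof}
The affine function $x\mapsto S(a,x)-S(p,x)$ has slope $s(a)-s(p)$, and it is
nonpositive at $x=p$ by properness. Evaluate it at $x=\theta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

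\begin{proof}
Given the sign of $\M(q)-q$, its magnitude is that of the untruncated noise
conditioned to lie below a threshold. Such conditioning cannot raise the mean, so
$\alpha\le\beta$ for both distributions.

\emph{Laplace.} Moving $q$ by $d$ changes $e^{-|p-q|/\beta}$ by a factor of at
most $e^{d/\beta}$, and so it changes the normalizing integral by at most the same
factor. (This is the argument of \citealp{MT}.) Hence $\M$ is
$(2/\beta,0)$-private, and
$\alpha+2\omega(\epsilon)\le\beta+4\epsilon/\beta=4\sqrt\epsilon$.

\emph{Gaussian.} For a test $\varphi$, let $F(q)=\E[\varphi(\M(q))]$.
Differentiating the normalized density gives
\[
|F'(q)|=\beta^{-2}\,\big|\E_{p\sim\M(q)}[(\varphi(p)-F(q))(p-q)]\big|
\le2\alpha/\beta^2\le2/\beta .
\]
So \eqref{eq:stable} holds with $\omega(d)=d/\beta$, which is again continuous,
concave, and nondecreasing. Privacy was used only to obtain \eqref{eq:stable}, so
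Theorem~\ref{thm:batch} holds with this $\omega$, and
$\alpha+2\omega(\epsilon)\le3\sqrt\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:example}}

\begin{proof}
Draw $B$ uniformly from $\{\ell,h\}$, and let $\theta=1$ with probability $B$.
Then $\Pr[B=h\mid\theta=1]=h/(2m)=\lambda\ge\frac12$, and hence
$\Pr[B=h\mid\theta=0]\le\frac12$. Obtain $Q$ from $B$ by changing $\ell$ to $h$,
only when $\theta=0$, with the probability that brings $\Pr[Q=h\mid\theta=0]$ up to
$\lambda$. Then $Q$ is independent of $\theta$. Since $Q\ge B$,
\[
\Dist(Q,B)=\E[Q]-\E[\theta]=(2\lambda-1)mr=mr^2 .
\]
By \eqref{eq:mean}, no calibrated predictor is closer.
\end{proof}

\section{Proofs for Section~\ref{sec:online}}

\subsection{Proof of Theorem~\ref{thm:online}}

\begin{proof}
Let $\M'$ be $\M$ followed by rounding. It takes values in a grid of
$k\le T^{1/3}+1$ points, and $\E|\M'(q)-q|\le\alpha+T^{-1/3}$. It inherits privacy
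and \eqref{eq:stable} from $\M$, because an event or test of the rounded output is
one of the unrounded output. For a grid point $v$, put
\[
\pi_t(v)=\Pr[\M'(q_t)=v\mid q_t],
\qquad
Z_v=\sum_t\big(\ind{p_t=v}-\pi_t(v)\big)(\theta_t-v).
\]
By the triangle inequality,
\[
\ECE(\vp;\vs)=\frac1T\sum_v\Big|\sum_t\ind{p_t=v}(\theta_t-v)\Big|
\le\frac1T\sum_v\Big|\sum_t\pi_t(v)(\theta_t-v)\Big|+\frac1T\sum_v|Z_v| .
\]
For each realized $(\vq;\vs)$, the first term is the $\ECE$ obtained by applying
$\M'$, with fresh randomness, to the empirical distribution of $(\vq;\vs)$. By
Theorem~\ref{thm:batch} it is at most $\alpha+T^{-1/3}+2\omega(\epsilon)$.

Given the earlier rounds and $(q_t,\theta_t)$, the output $p_t$ has law $\pi_t$. So
the summands of $Z_v$ are martingale differences, and
\[
\sum_v\E[Z_v^2]\le\sum_t\E\Big[1-\sum_v\pi_t(v)^2\Big]\le T\Big(1-\frac1k\Big).
\]
By the Cauchy--Schwarz inequality, $\E\sum_v|Z_v|\le\sqrt{(k-1)T}\le T^{2/3}$. This
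proves the bound on $\ECE$. The remaining claims follow from $\CDL\le2\,\ECE$ and
from the estimate $\alpha+2\omega(\epsilon)\le4\sqrt\epsilon$ in the proof of
Lemma~\ref{lem:noise}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online-lower} and Corollary~\ref{cor:batch}}

\begin{proof}[Proof of Theorem~\ref{thm:online-lower}]
In Lemma~\ref{lem:example}, take $m=1/(2+r+r^2)\in(\frac14,\frac12)$, with
$r\in(0,1)$ chosen so that $mr^2=\epsilon$. This is possible because $mr^2$
increases from $0$ to $\frac14$ with $r$. The choice of $m$ makes
$h+\epsilon=1-m$. Like HWY, we treat the counts below as integers;
Appendix~\ref{app:integer} removes this convention.

Split the rounds into a first block of length $\lambda T$ and a second block. In
each block, set $\theta_t=1$ on a uniformly random subset containing a fraction
$m$ of the rounds. The two inputs are as follows.
\begin{itemize}
\item Let $q_t=h$ on the first block and $q_t=\ell$ on the second. Then
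$(\vq;\vs)$ has the empirical distribution of $(Q,\theta)$, so its $\DTC$ is
$\epsilon$.
\item Let $q'_t=h$ and $\theta'_t=1-\theta_t$ for all $t$. The constant
$1-m=h+\epsilon$ is calibrated, so by \eqref{eq:mean} the $\DTC$ is again
$\epsilon$.
\end{itemize}
The outputs are independent of the states, which have means $m$ and $1-m$ in every
round. The tests $\sign(m-p)$ and $\sign(1-m-p)$ for $\ECE$, and the swaps
$\sigma\equiv0$ and $\sigma\equiv1$ for $S^*$, therefore give
\begin{align}
\E[\ECE(\vp;\vs)+\ECE(\vp';\vs')]
&\ge\frac1T\sum_t\E\big[\,|p_t-m|+|p'_t-(1-m)|\,\big],\label{eq:ece}\\
\E[\Swap_{S^*}(\vp;\vs)+\Swap_{S^*}(\vp';\vs')]
&\ge\frac1T\sum_t(1-2m)\big(\Pr[p_t>\tfrac12]+\Pr[p'_t\le\tfrac12]\big).\label{eq:swap}
\end{align}
All summands are nonnegative. On the first block, $p_t$ and $p'_t$ have the same
law, so each summand there is at least $1-2m$. Hence, for either error, there is a
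fixed $\vs$ for which one of the two inputs has expected error at least
\begin{equation}\label{eq:value}
\frac{\lambda(1-2m)}{2}=\frac{mr(1+r)^2}{4}
>\frac{mr}{4}+\frac{mr^2}{2}\ge\frac{\sqrt\epsilon}{8}+\frac{\epsilon}{2},
\end{equation}
where the last step uses $mr=\sqrt{m\epsilon}$ and $m\ge\frac14$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
With the same $m$ and $r$, consider $Q$ and the constant predictor $h$ of a state
with mean $1-m$. Both have $\DTC$ equal to $\epsilon$, and in both cases the output
of $f$ is independent of the state. So \eqref{eq:ece} and \eqref{eq:swap} hold with
the average over rounds replaced by an expectation. The event $Q=h$, of probability
$\lambda$, takes the place of the first block, and \eqref{eq:value} follows.
\end{proof}

\subsection{Integer Counts}\label{app:integer}

The counts in the proof of Theorem~\ref{thm:online-lower} are integers when $r$ is
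rational and $T$ is a multiple of a common denominator $N$ of $\lambda$, $m$, and
$m\lambda$. The following approximation covers every $\epsilon\in(0,\frac14)$ and
all large $T$.

Choose a rational $r_0<r$, with associated $\epsilon_0<\epsilon$, $\lambda_0$,
$\ell_0$, $h_0$, and $N$. Take it so close to $r$ that the left side of
\eqref{eq:value} at $r_0$, call it $L_0$, still exceeds
$\frac18\sqrt\epsilon+\frac12\epsilon$, and that
$\epsilon_0+(1-\lambda_0)h_0>\epsilon$. Use the construction for $r_0$ on the first
$T_0=N\lfloor T/N\rfloor$ rounds. Pad both inputs with rounds whose prediction and
state are $0$. Both inputs now have $\DTC\le\epsilon_0$.

Next move the common prediction of the second block continuously, up to $1$ in the
first input and down to $0$ in the second. Since $1-\ell_0\ge h_0$, inequality
\eqref{eq:mean} shows that each $\DTC$ ends at no less than
$\frac{T_0}{T}(\epsilon_0+(1-\lambda_0)h_0)$, which exceeds $\epsilon$ for large
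$T$. The $\DTC$ is continuous in the predictions by the triangle inequality, and it
does not depend on the order of the states within a block. So we can stop each
motion where the $\DTC$ equals $\epsilon$.

Inequalities \eqref{eq:ece} and \eqref{eq:swap} did not use the values of the
predictions in the second block, and each padded round lowers the bound for each
input by at most $1/T$. The resulting lower bound is $\frac{T_0}{T}L_0-\frac NT$,
which exceeds $\frac18\sqrt\epsilon+\frac12\epsilon$ for large $T$. \qed

\end{document}
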